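# ORACLE EFFICIENT VARIABLE SELECTION IN SHORT PANELS WITH FIXED EFFECTS IN THE SLOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies variable selection in linear panels in which each of $N$ individuals has its own slopes, and the slopes may depend on the covariates. There are $k$ relevant covariates among $p$, the errors are conditionally spherical, and $T$ periods remain after the intercept is removed. For covariates in general position, the relevant set is identified if $T\ge 2k$, and already if $T\ge k+1$ under a conditional density assumption. Neither bound can be lowered. Under a separation condition we obtain an oracle efficient estimator with $T$ fixed and $\log p=o(N)$.

The main result determines how many covariates must be examined jointly. Suppose the covariates are independent Gaussian, the irrelevant ones are independent of slopes and errors, signals and moments obey bounds polynomial in $k$, and $T=\lceil\alpha k\rceil$ with $k$ large. There are explicit thresholds $\alpha_d=4,\,3,\,9/4,\,2,\,16/9,\ldots$ decreasing to 1. For $\alpha>\alpha_d$, iterated screening of $d$ covariates at a time finds the relevant set from $\mathrm{poly}(k)\log p$ individuals. For $\alpha<\alpha_d$, there are models in which any $d$ covariates are independent of the outcome up to an error exponentially small in $k$. Thus $T=4k$ is the threshold for iterated marginal screening. For $\alpha_d<\alpha<\alpha_{d-1}$ and $k=p^{o(1)}$, selection takes $p^{d+o(1)}$ statistical queries of tolerance $1/\mathrm{poly}(k)$.

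*Key words:* Panel data, correlated random coefficients, variable selection, marginal screening, oracle property, statistical queries.

*JEL codes:* C13, C23, C55.

## 1. Introduction

A researcher with a short panel and a long list of covariates must decide which of them belong in the model, while allowing individuals to differ in unobserved ways. Building on Huang et al. (2008), Kock (2013) showed that when individuals differ only in their intercepts, the Bridge estimator does as well as an oracle that knows the relevant variables. He also gave conditions under which a very long list can be screened one variable at a time, and proposed iterating this screening on residuals. Random and fixed effects behave alike in that model, since a known transformation disposes of the intercept. Later high-dimensional work, such as Belloni et al. (2016) and Kock and Tang (2019), retains common slopes.

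We ask what remains true when the slopes are fixed effects too. For a given list of regressors this is the correlated random coefficient model of Chamberlain (1992), Arellano and Bonhomme (2012) and Graham and Powell (2012). Their estimators need at least as many periods as there are individual-specific coefficients. The transformation that removes the heterogeneity now depends on the very set that is to be selected.

We first show that the required length of the panel is governed by the number $k$ of relevant covariates. Under a separation condition the oracle can be matched with $T$ fixed and $\log p=o(N)$. For well-conditioned designs this can be done in polynomial time once $T$ is a large multiple of $k$.

Our main result concerns the shorter panels in which the oracle still works. There the dependence of the slopes on the covariates can conceal the relevant variables, and we determine how far this can go in the independent Gaussian design. Under the assumptions of Section 4, the number of covariates that must be examined jointly in the worst case is as follows.

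| $T/k$ | above 4 | 3 to 4 | 9/4 to 3 | 2 to 9/4 | 16/9 to 2 | $1+\eta$, $\eta$ small |
|---|---|---|---|---|---|---|
| covariates at a time | 1 | 2 | 3 | 4 | 5 | about $4/\eta$ |

The same number is the exponent of $p$ in the statistical query complexity of selection. If the slopes are instead independent of the covariates, one marginal pass works with $T=2$, whatever $k$ is. So the distinction between random and fixed effects decides whether marginal screening is possible.

The closest earlier work is on recovering a support shared by many regressions. Baron et al. (2009) showed that $k+1$ measurements per noiseless signal suffice, and introduced screening by squared inner products. Ramesh et al. (2021) found the sample complexity when there are fewer than $k$ measurements per signal. Both take the coefficients to be independent of the design, which is the random effects case. The group Lasso results of Lounici et al. (2011) hold conditionally on the design. Their selection guarantee needs a coherence condition and slopes of order at least $T^{-1/2}$, however large $N$ is. To our knowledge the thresholds in the table are new.

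Several of our tools are borrowed. The bound $2k$ is the panel form of the uniqueness condition of Donoho and Elad (2003), and our exchange argument adapts Shalev-Shwartz et al. (2010). The link between sums over distinct indices and orthogonal polynomials appears in Bai and Yin (1993) and Anshelevich (2000). Statistical queries are due to Kearns (1998). Lower bounds for them by orthogonality and by moment matching go back to Blum et al. (1994) and Diakonikolas et al. (2017).

Section 2 sets up the model. Section 3 treats identification and oracle efficiency, and Section 4 gives the thresholds. Section 5 concludes. The proofs are in Section 6.

## 2. Setup and assumptions

The model is

$$\tilde y_{it}=\tilde x_{it}'\beta_i+c_i+\tilde\epsilon_{it},\qquad i=1,\ldots,N,\quad t=1,\ldots,T+1, \tag{2.1}$$

with $\beta_i\in\mathbb R^p$. Stack the observations of individual $i$ and multiply by a $T\times(T+1)$ matrix whose rows are orthonormal and sum to zero. This removes $c_i$ and leaves

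$$Y_i=X_i\beta_i+\epsilon_i, \tag{2.2}$$

where $X_i$ is $T\times p$. We drop the index $i$ for a generic individual.

The relevant set is $S=\{l:P(\beta_l\ne0)>0\}$, and $k=|S|\ge1$. Write $x_l$ for column $l$ of $X$ and $X_F$ for the columns in a set $F$. Let $M_F$ be the projection on the orthogonal complement of their span. Put

$$W=X_S,\qquad \mu=X\beta,\qquad b^2=\min_{l\in S}E\beta_l^2 .$$

The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

**2.1. Fixed Effects.** We assume throughout:

(FE1) The triples $(X_i,\beta_i,\epsilon_i)$ are i.i.d.

(FE2) $E\|Y\|^4<\infty$.

(FE3) $E(\epsilon\mid X,\beta)=0$ and $E(\epsilon\epsilon'\mid X,\beta)=\sigma^2I_T$, where $\sigma^2$ is unknown and may depend on $(X,\beta)$.

These assumptions do not restrict the dependence between $\beta$ and $X$. The dimensions and distributions may change with $N$.

Our impossibility results are stated for (2.2), but they apply to (2.1) as well. Give the covariates and errors independent Gaussian time averages, and let $c_i$ cancel the time average of $\tilde x_{it}'\beta_i$. The part of the data removed by the transformation is then pure noise.

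**2.2. Random Effects.** The random effects model adds the assumption that $\beta$ is independent of $X$. Suppose also that $X$ has independent $N(0,1)$ entries. The matrix $x_lx_l'-\|x_l\|^2I/T$ has trace zero. Hence the errors and the other covariates contribute nothing to the mean of its quadratic form in $Y$, and

$$E\left[(x_l'Y)^2-\|x_l\|^2\|Y\|^2/T\right]=(T-1)(T+2)\,E\beta_l^2. \tag{2.3}$$

For every $k$ and every $T\ge2$, one marginal moment thus reveals whether a covariate is relevant. This is the benchmark for Section 4.

## 3. The penalized estimator

For $|F|<T$, regress $Y_i$ on the covariates in $F$, separately for each individual, and average the residual variances:

$$\hat R(F)=\frac1N\sum_{i=1}^N\frac{\|M_{iF}Y_i\|^2}{\operatorname{tr}M_{iF}}.$$

By (FE3) its mean is

$$R(F)=E\sigma^2+E\frac{\|M_F\mu\|^2}{\operatorname{tr}M_F}. \tag{3.1}$$

Let $\hat S$ minimize $\hat R(F)+\lambda|F|$ over $|F|<T$. This penalty is the limit of a grouped Bridge penalty as the exponent tends to zero. Define

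$$\Delta=\min_{|F|\le k,\ F\ne S}\{R(F)-R(S)\},\qquad e_N=\left(\frac{T\log(2p)\,E\|Y\|^4}{N}\right)^{1/2},$$

and assume:

(A1) $k<T$ and $e_N/\lambda\to0$.

(A2) $(k+1)\lambda\le\Delta$.

Suppose $T$ is fixed, $E\|Y\|^4$ is bounded and $\Delta$ is bounded away from zero. Then a suitable $\lambda$ exists whenever $\log p=o(N)$.

**Theorem 1.** *Under (A1) and (A2), $P(\hat S=S)\to1$.*

If $\Delta>0$, then $S$ is identified as the unique smallest minimizer of $R$. The next theorem says how many periods this takes.

**Theorem 2.**

(i) *If $T\ge2k$ and every set of at most $2k$ columns of $X$ is almost surely linearly independent, then $\Delta>0$.*

(ii) *Suppose $T\ge k+1$ and $W$ has full column rank almost surely. If every set of at most $k$ irrelevant columns has a joint density given $(W,\beta)$, then $\Delta>0$.*

(iii) *Let $X$ have independent $N(0,1)$ entries and $p\ge2k$. If $T<2k$, two models with disjoint relevant sets of size $k$ give the same law of $(X,Y)$. If $T\le k$, they can be chosen with the irrelevant columns independent of $(W,\beta,\epsilon)$.*

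Computing $\hat S$ requires a search over subsets. With more periods, the following *exchange estimator* avoids it.

1. Start from any set $F$ of a given size $s$.
2. As long as exchanging one member for one non-member lowers $\hat R$ by more than $\lambda$, make such an exchange.
3. Return $\{l\in F:\hat R(F\setminus\{l\})-\hat R(F)>\lambda\}$.

For $0<\phi_1\le\phi_2$ put $\kappa=\phi_2/\phi_1$. Let $\mathcal E_G$ be the event that all eigenvalues of $X_G'X_G/T$ lie in $[\phi_1,\phi_2]$.

(A3) $E\|\beta\|^2<\infty$, $\ 2\kappa^2k\le s\le\min(T,p)-k$, and $\lambda\le\phi_1b^2/(8\kappa)$. Moreover, for each $G\supseteq S$ with $|G|\le s+k$,
$$E\left[(\|\mu\|^2+T\phi_1\|\beta\|^2)1_{\mathcal E_G^c}\right]\le T\phi_1b^2/(4\kappa).$$

Assumption (A3) concerns one set $G$ at a time, so it does not force $T$ to grow with $\log p$. For example, let the rows of $X$ be independent $N(0,\Sigma)$, with the eigenvalues of $\Sigma$ bounded away from zero and infinity. By (6.1) below and Hölder's inequality, the displayed bound holds with constant $\phi_1,\phi_2$ and $s=\lceil2\kappa^2k\rceil$ once
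$$T\ge C\left\{k+\log\left[(E\|\beta\|^4)^{1/2}/b^2\right]\right\}.$$

**Theorem 3.** *Under (A1) and (A3), with probability tending to one the exchange estimator returns $S$ after at most $1+E\|Y\|^2/\lambda$ exchanges.*

After consistent selection, any estimator based on the selected covariates equals its oracle version with probability tending to one. This includes the efficient estimator of Chamberlain (1992). We record the simplest case. Let $\bar\beta$ be the average of the individual least squares slopes on the selected covariates, with zeros elsewhere.

**Corollary 1.** *Assume the conditions of Theorem 1 or Theorem 3. Suppose the law of $(W,\beta_S,\epsilon)$ does not depend on $N$, $E\|\beta\|^2<\infty$, $W'W$ is almost surely invertible, and $E[\sigma^2\operatorname{tr}(W'W)^{-1}]<\infty$. Then $P(\bar\beta_{S^c}=0)\to1$ and*
$$N^{1/2}(\bar\beta_S-E\beta_S)\xrightarrow{d}N\left(0,\ \operatorname{Var}(\beta_S)+E[\sigma^2(W'W)^{-1}]\right).$$

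Like other oracle limit laws, this one is not uniform over arbitrarily weak signals.

## 4. The iterated marginal estimator

We now ask how many periods are needed by a procedure that examines only a few covariates at a time. Fix $\alpha>1$ and $\xi\ge5$, and assume:

(B1) $X$ has independent $N(0,1)$ entries, $T=\lceil\alpha k\rceil$ and $p\ge2k$.

(B2) $b^2\ge k^{-\xi}$ and $E\|\beta\|^8+E\|\epsilon\|^8\le k^{\xi}$.

(B3) $X_{S^c}$ is independent of $(W,\beta,\epsilon)$.

Assumption (B2) allows signals that are polynomially weak. Assumption (B3) plays the role of partial orthogonality in Kock (2013). It leaves the dependence of the slopes on the relevant covariates unrestricted, and we also give a result without it. In this section $k$ and $\xi$ are treated as known.

Let $F$ be the set selected so far, and let $D=(l_1,\ldots,l_n)$ be a tuple of distinct indices outside $F$. Define the ordered product $H_{F,D}$ and its traceless part $\Psi_{F,D}$ by

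$$H_{F,D}=\prod_{j=1}^n\left(M_F-M_Fx_{l_j}x_{l_j}'M_F\right),\qquad \Psi_{F,D}=H_{F,D}-\frac{\operatorname{tr}H_{F,D}}{T-|F|}M_F.$$

Put $\theta_{F,D}=E[Y'\Psi_{F,D}Y]$. Let $\hat\theta_{F,D}$ be the corresponding sample mean, with the summands truncated at a sufficiently large fixed power of $k$.

The *iterated marginal estimator of order $d$* starts from $F=\emptyset$. It flags each tuple of length at most $d$ for which $|\hat\theta_{F,D}|>k^{-\xi}/2$. If some tuple is flagged, one of its members is added to $F$ and the step is repeated. Otherwise $F$ is returned. For $d=1$ this applies (2.3) to successive residuals. It is thus a version, for heterogeneous slopes, of the iteration proposed by Kock (2013) and Fan and Lv (2008).

To compare this estimator with other procedures we use statistical queries. A *query of tolerance $\tau$* names a function $f(X,Y)$ with $|f|\le1$ and receives some number within $\tau$ of $Ef$. The function may involve all $p$ covariates and may depend on earlier answers. Each query stands for one sample average.

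Set $\alpha_0=\infty$ and

$$\alpha_{2n-1}=\left(1+\frac1n\right)^2,\qquad \alpha_{2n}=1+\frac2n,\qquad n\ge1. \tag{4.1}$$

This sequence decreases strictly to 1. From here on, the positive constants $c,C$ and the meaning of "large $k$" depend only on $\alpha$, $d$ and $\xi$.

**Theorem 4.** *Assume (B1) and (B2), with $\alpha>\alpha_d$ and $k$ large. If $N\ge k^C\log p$, the following hold with probability at least $1-1/p$.*

(i) *Under (B3), the estimator of order $d$ returns $S$ after computing at most $Ckp^d$ averages.*

(ii) *If $\alpha>2$, then without (B3) a branching version returns $S$ after computing at most $k^{Ck}p^d$ averages.*

*Each average costs $Nk^C$ arithmetic operations and may be replaced by a query of tolerance $k^{-C}$.*

The next theorem shows that the thresholds cannot be lowered.

**Theorem 5.** *Let $d\ge0$, $1<\alpha<\alpha_d$ and $k$ be large. There are a law $P_0$ under which $Y$ is independent of $X$ and, for each set $S$ of size $k$, a model $P_S$ with relevant set $S$. Each $P_S$ satisfies (B1)–(B3), with $\sigma^2=1$ and $E\beta_l\ge ck^{-2}$ for all $l\in S$. Moreover:*

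(i) *For every $G$ with $|G|\le d$, the laws of $(Y,X_G)$ under $P_S$ and $P_0$ differ by at most $e^{-ck}$ in total variation.*

(ii) *Consider any randomized algorithm that makes at most $Q$ queries of tolerance $\tau\ge2e^{-ck}$ and outputs one index. For some $S$ and some valid answers, the probability that this index is relevant is at most*
$$\frac kp+\frac{k^CQ}{\tau^2p^{d+1}}.$$

Consider any rule that judges a group of $d$ covariates from the outcomes and those covariates alone. By (i), it retains a relevant and an irrelevant group with probabilities differing by at most $2Ne^{-ck}$. For $d=1$ this covers the Marginal Bridge and every other marginal screening rule. Below $T=4k$ an iteration based on such rules may therefore be unable to start, even though every relevant covariate has a positive average effect.

**Corollary 2.** *Let $\alpha_d<\alpha<\alpha_{d-1}$, $k\to\infty$ and $k=p^{o(1)}$. Let the tolerance be $k^{-C}$ for a sufficiently large fixed $C$. The smallest number of queries that finds $S$ with probability at least $1/2$ in every model satisfying (B1)–(B3) is $p^{d+o(1)}$. The same holds without (B3) if $\alpha>2$ and $k\log k=o(\log p)$.*

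The thresholds have a spectral explanation. An isotropic vector independent of $W$ places a share $1-k/T$ of its expected squared length in the kernel of $WW'$, whereas $\mu=W\beta_S$ places none there. Groups of $d$ covariates reveal the first $d$ moments of this spectral distribution. Fixed effects can reweight the nonzero eigenvalues so as to imitate those moments when $\alpha<\alpha_d$, but not when $\alpha>\alpha_d$. For $d=1$, imitation requires the smallest nonzero eigenvalue, about $(\sqrt T-\sqrt k)^2$, to lie below the mean eigenvalue $k$. This is the condition $T<4k$.

## 5. Conclusions

Oracle efficient selection remains possible in short panels with fixed effects in the slopes, but marginal information may no longer suffice. In the Gaussian model of Section 4, the relevant set can be found whenever $T/k$ stays above 1. Iterated marginal screening needs $T/k$ above 4, and (4.1) gives the steps in between.

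Four limitations should be noted.

- The cases $\alpha=\alpha_d$ are not settled.
- Corollary 2 concerns statistical queries and is not a lower bound on the running time of arbitrary algorithms.
- The models in Theorem 5 have weak signals, and their errors satisfy (FE3) without being independent of the slopes. We do not claim the same lower bound for independent Gaussian errors.
- We do not know whether the factor $k^{Ck}$ in Theorem 4(ii) can be made polynomial for every $\alpha>2$.

## 6. Appendix

We use Gaussian concentration, the Gaussian Poincaré inequality and Hoeffding's inequality (Boucheron et al., 2013). We also use Theorem II.13 of Davidson and Szarek (2001). It states that for a standard Gaussian $T\times k$ matrix with $k\le T$,

$$P\left(\text{all singular values lie in }[\sqrt T-\sqrt k-t,\ \sqrt T+\sqrt k+t]\right)\ge1-2e^{-t^2/2}. \tag{6.1}$$

**Lemma 1.** *Under (A1), $\max_{|F|<T}|\hat R(F)-R(F)|\le\lambda/4$ with probability tending to one.*

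*Proof.* There are at most $(2p)^T$ sets, and the $i$th summand of each $\hat R(F)$ is bounded by $\|Y_i\|^2$. Symmetrize, and apply the maximal inequality for Rademacher sums conditionally on the data. The expected maximum is then at most
$$C\sqrt{T\log(2p)}\ N^{-1}E\Big(\sum_i\|Y_i\|^4\Big)^{1/2}\le Ce_N.$$
Markov's inequality completes the proof. □

*Proof of Theorem 1.* Work on the event of Lemma 1. By (3.1), $R(F)\ge R(S)$ for all $F$. If $|F|>k$, the criterion at $F$ therefore exceeds that at $S$ by at least $\lambda/2$. If $|F|\le k$ and $F\ne S$, the excess is at least $\Delta-\lambda/2-k\lambda>0$. □

*Proof of Theorem 2.* Let $|F|\le k$ and $F\ne S$, and pick $l\in S\setminus F$. For (i) and (ii) it suffices to show that $M_F\mu\neq0$ almost surely on $\{\beta_l\ne0\}$.

In (i) this follows from the linear independence of the columns of $X_{F\cup S}$. In (ii), the matrix $(\mu,X_{F\cap S})$ has full column rank on that event. Since $|F|+1\le T$, appending the columns $X_{F\setminus S}$, which have a conditional density, preserves full rank almost surely.

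For (iii), take disjoint sets $S,S'$ of size $k$ and independent $N(0,I)$ errors. If $k<T<2k$, the spans of $X_S$ and $X_{S'}$ have a nontrivial intersection. Let $\mu$ be a uniform unit vector in it. This vector can be represented on either set, and by symmetry every coefficient is nonzero with positive probability.

If $T\le k$, let $\mu\sim N(0,I)$ be independent of $X$ and put $\beta_S=X_S^+\mu$, where $+$ denotes the Moore–Penrose inverse. Then $X_S\beta_S=\mu$, so the law of $(X,Y)$ does not depend on $S$. □

*Proof of Theorem 3.* Let $|F|=s$, $j=|S\setminus F|\ge1$ and $G=F\cup S$. On $\mathcal E_G$ write $r=M_F\mu=\mu-X_Fu$. Since $r$ lies in the span of $X_G$ and $X_F'r=0$,

$$\sum_{l\in S\setminus F}(x_l'r)^2\ge T\phi_1\|r\|^2,\qquad \|r\|^2\ge T\phi_1\left(\|\beta_{S\setminus F}\|^2+\|u_{F\setminus S}\|^2\right). \tag{6.2}$$

Let $F'$ result from exchanging $m\in F\setminus S$ for $l\in S\setminus F$. Then
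$$\|M_{F'}\mu\|^2\le\min_t\|r+u_mx_m-tx_l\|^2\le\|r\|^2-\frac{(x_l'r)^2}{T\phi_2}+T\phi_2u_m^2 .$$
There are $j$ choices of $l$ and $s-k+j\ge2\kappa^2j$ choices of $m$. By (6.2), the average decrease over these pairs is at least
$$\|r\|^2\left(\frac1{\kappa j}-\frac{\kappa}{s-k+j}\right)\ge\frac{\|r\|^2}{2\kappa j}\ge\frac{T\phi_1\|\beta_{S\setminus F}\|^2}{2\kappa j}.$$

On $\mathcal E_G$ both projections have trace $T-s$. Off $\mathcal E_G$, the ratio in (3.1) lies between 0 and $\|\mu\|^2/(T-s)$. Taking expectations and using (A3), some exchange lowers $R$ by at least $\phi_1b^2/(4\kappa)\ge2\lambda$.

On the event of Lemma 1, the exchanges therefore stop only at a set $F\supseteq S$. Their number is bounded as stated, because $\hat R$ is nonnegative and starts at no more than $E\|Y\|^2+\lambda/4$. For such an $F$, deleting an irrelevant variable leaves $R$ unchanged. Deleting $l\in S$ raises it by at least $\phi_1E[\beta_l^21_{\mathcal E_F}]\ge3\phi_1b^2/4\ge2\lambda$. The last step therefore returns $S$. □

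*Proof of Corollary 1.* With probability tending to one, $\bar\beta_S$ is the mean of the i.i.d. vectors $\beta_{iS}+(W_i'W_i)^{-1}W_i'\epsilon_i$. The two terms are uncorrelated by (FE3), and the central limit theorem applies. □

We turn to Section 4. For $0\le\rho\le1$, put $\mathcal I_\rho=[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$ and define

$$P_0^\rho=1,\qquad P_1^\rho=x-\rho,\qquad P_{n+1}^\rho=(x-1-\rho)P_n^\rho-\rho P_{n-1}^\rho. \tag{6.3}$$

Then $P_n^\rho(0)=(-\rho)^n$. For $0<\rho<1$ these polynomials are orthogonal, with squared norms $\rho^n$, under the Marchenko–Pastur law $\nu_\rho$ (see Saitoh and Yoshida, 2001). This law has an atom of mass $1-\rho$ at zero, and its remaining mass has a density that is positive in the interior of $\mathcal I_\rho$.

For a $T\times k$ matrix $W$ with columns $x_l$, put
$$J_l=(x_lx_l'-I)/T,\qquad L_0=I,\qquad L_n=\sum\nolimits^{*}J_{l_1}\cdots J_{l_n},$$
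where $\sum^*$ runs over tuples of distinct indices. Reversing the tuples shows that $L_n$ is symmetric.

**Lemma 2.** *Fix $n_0$ and $\eta>0$. There is $c>0$ such that the following holds for all large $T$ and all $1\le k\le T$. Let $W$ be standard Gaussian and $\rho=k/T$. With probability at least $1-e^{-cT}$, we have $\|W\|\le3\sqrt T$, the eigenvalues of $W'W/T$ are within $\eta$ of $\mathcal I_\rho$, and*
$$\|L_n-P_n^\rho(WW'/T)\|\le\eta,\qquad |\operatorname{tr}L_n|\le\eta T,\qquad 1\le n\le n_0.$$

*Proof.* The first two claims follow from (6.1). Give each index an independent uniform colour $\chi(l)\in\{1,\ldots,n\}$. For arbitrary conformable matrices $Z_l^{(j)}$,

$$\sum\nolimits^*Z^{(1)}_{l_1}\cdots Z^{(n)}_{l_n}=n^nE_\chi\prod_{j=1}^n\ \sum_{l:\chi(l)=j}Z_l^{(j)}. \tag{6.4}$$

Every partial sum of the $J_l$ has norm at most $1+\|W\|^2/T$. Hence $\|L_n\|=O_p(1)$. All estimates below are uniform in $k\le T$.

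*Step 1: a recursion.* Separate the terms of $L_1L_n$ according to whether the first index is repeated:
$$L_1L_n=L_{n+1}+\sum\nolimits^*J_{l_1}^2J_{l_2}\cdots J_{l_n}+\sum_{j=2}^n\Xi_j,\qquad \Xi_j=\sum\nolimits^*J_{l_j}J_{l_1}\cdots J_{l_n}.$$
We have $J_l^2=J_l+I/T+Z_l$, where
$$Z_l=\left(\frac{\|x_l\|^2-2}{T}-1\right)\frac{x_lx_l'}{T}+\frac{I}{T^2}.$$
Since $\max_l|\|x_l\|^2/T-1|=o_p(1)$, the partial sums of the $Z_l$ are uniformly $o_p(1)$ in norm. By (6.4), the middle term of the recursion equals
$$L_n+T^{-1}(k-n+1)L_{n-1}+o_p(1).$$

*Step 2: the terms $\Xi_j$ are negligible.* We show that $E\operatorname{tr}(\Xi_j\Xi_j')^2\le C/T$. Expand the trace into products of $e=4(n+1)$ factors $(x_{tl}x_{t'l}-\delta_{tt'})/T$. By Wick's formula, the expectation of such a product is $T^{-e}$ times the number of admissible pairings of its $2e$ Gaussian symbols. A pairing is admissible if paired symbols have the same row and column indices, and the two symbols of one factor are never paired.

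Fix an admissible pairing and a pattern of equalities among the indices. There are boundedly many choices. Form a bipartite multigraph whose $v$ vertices are the distinct row and column indices, with one edge for each pair. The trace describes a closed walk that uses each of the $e$ edges exactly twice, so the graph is connected. Since $k\le T$, this choice contributes at most $T^{v-e}$. Fix a spanning tree.

Each of the four copies of $\Xi_j$ or $\Xi_j'$ contains a closed subwalk based at its vertex $l_j$. This subwalk visits $l_1\ne l_j$ exactly once. It enters and leaves $l_1$ by different edges, because the two symbols of $J_{l_1}$ are not paired. That is impossible within a tree, so each copy uses an edge outside the spanning tree.

Each edge is used only twice, so there are at least two such edges. Hence $e-(v-1)\ge2$, and the contribution is at most $1/T$. It follows that $\|\Xi_j\|=o_p(1)$.

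Since $L_1=WW'/T-\rho I$, Steps 1 and 2 give the recursion (6.3) for $L_n$ up to $o_p(1)$. By induction, $\|L_n-P_n^\rho(WW'/T)\|=o_p(1)$.

*Step 3: exponential probability.* The variable $\operatorname{tr}L_n/T$ has mean zero. By (6.4), its gradient in $W$ has Frobenius norm at most $CT^{-1/2}(1+\|W\|/\sqrt T)^{2n}$. It is therefore $o_p(1)$ by the Poincaré inequality.

Again by (6.4), both $\operatorname{tr}L_n/T$ and $\|L_n-P_n^\rho(WW'/T)\|$ are $CT^{-1/2}$-Lipschitz on $\{\|W\|\le3\sqrt T\}$. Extend them to all matrices with the same Lipschitz constant. The medians of the extensions tend to zero, and Gaussian concentration finishes the proof. □

**Lemma 3.** *Let $\alpha>1$ and $\rho=1/\alpha$.*

(i) *If $\alpha>\alpha_d$, some linear combination of $P_1^\rho,\ldots,P_d^\rho$ is strictly positive on $\mathcal I_\rho$.*

(ii) *If $\alpha<\alpha_d$, there are $n_0>d$ and numbers $a_{d+1},\ldots,a_{n_0}$ with sum 1 such that*
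$$g=1-\sum_{n=d+1}^{n_0}a_n(-\rho)^{-n}P_n^\rho$$
*is strictly positive on $\mathcal I_\rho$.*

*Proof.* Call a nonzero polynomial of degree at most $d$ a *test polynomial* if it is nonnegative on $\mathcal I_\rho$. We claim that every test polynomial has positive $\nu_\rho$-integral when $\alpha<\alpha_d$, and that some test polynomial has negative integral when $\alpha>\alpha_d$. This is clear for $d=0$.

Put $z=(1+\rho-x)/(2\sqrt\rho)$. This maps $\mathcal I_\rho$ onto $[-1,1]$ and the atom to a point $z>1$. The polynomials $\pi_j=(-\sqrt\rho)^{-j}P_j^\rho$ are orthonormal and satisfy
$$2z\pi_0=\pi_1+\sqrt\alpha\,\pi_0,\qquad 2z\pi_j=\pi_{j+1}+\pi_{j-1}\quad(j\ge1).$$
Write a polynomial of degree less than $n$ as $q=\sum_jt_j\pi_j$, with $t_j=0$ for $j\ge n$.

*The case $d=2n-1$.* By the Markov–Lukács theorem (Szegő, 1975, Section 1.21), every test polynomial is a sum of terms $(1+z)q^2$ and $(1-z)q^2$ with $\deg q<n$. Nonzero terms of the first kind have positive integral. For the second kind,
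$$2\int(1-z)q^2\,d\nu_\rho=\sum_{j\ge0}(t_j-t_{j+1})^2-(\sqrt\alpha-1)t_0^2.$$
Given $t_0$, the minimum of the sum is $t_0^2/n$. The form is therefore positive definite if $\sqrt\alpha<1+1/n$, and takes a negative value if $\sqrt\alpha>1+1/n$.

*The case $d=2n$.* By the same theorem, every test polynomial is a sum of squares and of terms $(1-z^2)q^2$ with $\deg q<n$. Here
$$4\int(1-z^2)q^2\,d\nu_\rho=2t_0^2+2t_1^2+\sum_{j\ge0}(t_j-t_{j+2})^2-(\sqrt\alpha\,t_0+t_1)^2.$$
Let $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Given $t_0$ and $t_1$, the minimum of the sum is $t_0^2/n_1+t_1^2/n_2$, with $t_1$ absent when $n=1$. By the Cauchy–Schwarz inequality, the form is positive definite if
$$\frac{\alpha n_1}{2n_1+1}+\frac{n_2}{2n_2+1}<1,$$
and takes a negative value if the left side exceeds 1. For either parity of $n$, the displayed condition reads $\alpha<1+2/n$. This proves the claim.

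For (i), take a test polynomial $f$ with negative integral and use $f-\int f\,d\nu_\rho$.

For (ii), let $g$ range over the polynomials that vanish at zero and are strictly positive on $\mathcal I_\rho$. The vectors $(\int x^jg\,d\nu_\rho)_{j=0}^d$ form a convex cone. Suppose it does not contain $(\int x^j\,d\nu_\rho)_{j=0}^d$. Separation then gives a nonzero $f$ of degree at most $d$ with
$$\int f\,d\nu_\rho\le0\le\int fg\,d\nu_\rho\quad\text{for all such }g.$$
Since $0\notin\mathcal I_\rho$, these $g$ approximate uniformly every nonnegative continuous function on $\mathcal I_\rho$. Thus $f$ is a test polynomial, which contradicts the claim.

So for some such $g$, the polynomial $g-1$ is orthogonal to $P_0^\rho,\ldots,P_d^\rho$. This gives the stated expansion, and $g(0)=0$ gives $\sum a_n=1$. □

**Lemma 4.** *Assume (B1) and (B2), with $\alpha>\alpha_d$ and $k$ large. For each $F\subsetneq S$ there is a tuple $D$ in $S\setminus F$, of length at most $d$, with $|\theta_{F,D}|\ge k^{-\xi}$.*

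*Proof.* Put $T'=T-|F|$ and $k'=k-|F|$. Then $T'\ge(\alpha-1)k$ and $k'/T'\le1/\alpha$. Express $\tilde W=M_FX_{S\setminus F}$ and $\tilde\mu=M_F\mu=\tilde W\beta_{S\setminus F}$ in an orthonormal basis of the range of $M_F$, chosen as a function of $X_F$. Then $\tilde W$ is a standard Gaussian $T'\times k'$ matrix. Form the matrices $L_n$ from it.

For each $\rho\in[0,1/\alpha]$, some combination $\sum_{n=1}^da_nP_n^\rho$ exceeds 2 on $\mathcal I_\rho$. This is Lemma 3(i) for $\rho>0$ and is immediate for $\rho=0$. By continuity and compactness, finitely many coefficient vectors serve all these $\rho$, and the inequality extends to a neighbourhood of $\mathcal I_\rho$ of fixed width. Take the vector for $\rho=k'/T'$ and put
$$V=\sum_{n=1}^da_n\left(L_n-\frac{\operatorname{tr}L_n}{T'}I\right).$$

Apply Lemma 2 with a small $\eta$. Since $\tilde\mu$ lies in the span of $\tilde W$, outside an event of probability $e^{-ck}$ we have
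$$\tilde\mu'V\tilde\mu\ge\|\tilde\mu\|^2\ge cT'\|\beta_{S\setminus F}\|^2.$$
This holds simultaneously for all values of $\beta$, so the dependence of $\beta$ on $X$ is immaterial. By (B2) and the Cauchy–Schwarz inequality, the exceptional event contributes at most $k^Ce^{-ck}$ to the expectation of either side. Hence $E\tilde\mu'V\tilde\mu\ge ck^{1-\xi}$.

Since $\operatorname{tr}\Psi_{F,D}=0$, (FE3) gives $\theta_{F,D}=E\mu'\Psi_{F,D}\mu$. With $D$ ranging over tuples in $S\setminus F$, it follows that
$$E\tilde\mu'V\tilde\mu=\sum_{n=1}^da_n(-T')^{-n}\sum_{|D|=n}\theta_{F,D}\le C\max_D|\theta_{F,D}|.$$
The result follows for large $k$. □

*Proof of Theorem 4.* We have $\|\Psi_{F,D}\|\le2\prod_{l\in D}(1+\|x_l\|^2)$. With (B2), this gives $E(Y'\Psi_{F,D}Y)^2\le k^C$ for $|F|\le k$, and also $E\|Y\|^4\le k^C$. Truncating a variable $Z$ at level $K$ changes its mean by at most $EZ^2/K$.

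A truncation level polynomial in $k$ therefore lets one query of tolerance $k^{-C}$ estimate any $\theta_{F,D}$ or $R(F)$ to within $k^{-\xi-1}$. There are at most $(2p)^{k+d+1}$ such quantities. By Hoeffding's inequality, the truncated sample means achieve this accuracy simultaneously, with probability at least $1-1/p$, if $N\ge k^C\log p$. Assume that they do.

(i) Suppose $F\subseteq S$ and $D$ contains an irrelevant index $l$. The matrix $\Psi_{F,D}$ is linear in the factor $M_F-M_Fx_lx_l'M_F$. By (B1) and (B3), this factor has mean zero given $Y$ and the other columns. Thus $\theta_{F,D}=0$, and $D$ is not flagged. By Lemma 4, some tuple is flagged whenever $F\ne S$. The estimator therefore adds the $k$ relevant variables and stops.

(ii) Grow a tree from $\emptyset$ to depth $k$. The children of $F$ are the sets $F\cup\{l\}$ with $l$ in a flagged tuple. Return the set of size $k$ in the tree with the smallest estimate of $R$. By Lemma 4, the tree contains $S$.

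For any fixed $F$, matrices $\Psi_{F,D}$ with different underlying sets $D$ are orthogonal under the inner product $E\operatorname{tr}(\Psi'\tilde\Psi)$. To see this, integrate over a column that occurs in only one of them. Their norms are at most $k^C$, and $\theta_{F,D}$ is the inner product of $\Psi_{F,D}$ with $YY'$. By Bessel's inequality, at most $k^C$ underlying sets can be flagged. The tree thus has at most $k^{Ck}$ nodes.

Finally, let $|F|=k$ and $F\ne S$. Since $\alpha>2$, (6.1) shows that the smallest singular value of $X_{F\cup S}$ is at least $c\sqrt T$ outside an event of probability $e^{-ck}$. Off that event, $\|M_F\mu\|^2\ge cT\|\beta_{S\setminus F}\|^2$. By (B2), $R(F)-R(S)\ge ck^{-\xi}$. So $S$ is returned for large $k$. □

*Proof of Theorem 5.*

*Step 1: the second moment of the signal.* Take $a_n$ and $g$ from Lemma 3(ii). Write $(k)_n=k(k-1)\cdots(k-n+1)$. With sums over indices in $S$, define
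$$U_n=\frac1{(k)_n}\sum\nolimits^*\prod_{j=1}^n(I-x_{l_j}x_{l_j}')=\frac{(-T)^n}{(k)_n}L_n,\qquad A=I-\sum_{n=d+1}^{n_0}a_nU_n.$$
Each $U_n$ is symmetric and acts as the identity on the kernel of $W'$. Because $\sum a_n=1$, the matrix $A$ vanishes on that kernel. Thus $A=\Pi A\Pi$ exactly, where $\Pi$ is the projection on the span of $W$.

Let $\mathcal G$ be the event in Lemma 2. It is invariant under permutations and sign changes of the columns of $W$. On $\mathcal G$, the norm $\|A-g(WW'/T)\|$ can be made arbitrarily small by taking $\eta$ small and $k$ large. Since $g>0$ on $\mathcal I_{1/\alpha}$, there is $C_0\ge1$ such that

$$c\,\Pi\preceq A\preceq C_0\Pi\quad\text{on }\mathcal G. \tag{6.5}$$

*Step 2: the slopes.* Put
$$m=\frac1{(k)_d}\sum\nolimits^*_{l_0,\ldots,l_d}\left\{\prod_{j=1}^d(I-x_{l_j}x_{l_j}')\right\}x_{l_0}.$$
Every partial sum of the columns of $W$ has norm at most $\sqrt k\|W\|$. Hence (6.4) gives $\|m\|\le Ck$ on $\mathcal G$.

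Each summand of $m$ equals $x_{l_0}$ plus a combination of $x_{l_1},\ldots,x_{l_d}$ whose coefficients are odd in $x_{l_0}$. So $m$ lies in the span of $W$, and sign invariance gives

$$E\left[1_{\mathcal G}(W^+m)_l\right]=P(\mathcal G)(k-d)/k. \tag{6.6}$$

On $\mathcal G$ let $v=c_1(A^+)^{1/2}m/k$, with $c_1$ so small that $\|v\|\le1$. Given $W$, draw $\omega$ from the unit sphere of $\mathbb R^T$, with density $1+v'\omega$ relative to the uniform law. Set
$$\mu=C_0^{-1/2}A^{1/2}\omega,\qquad \beta_S=W^+\mu.$$
Off $\mathcal G$ set $\beta=0$ and $\mu=0$. Then $\mu=W\beta_S$ and $\|\mu\|\le1$. With $c_2=c_1C_0^{-1/2}$,

$$E(\mu\mid W)=1_{\mathcal G}\frac{c_2m}{kT},\qquad E(\mu\mu'\mid W)=1_{\mathcal G}\frac{A}{C_0T}. \tag{6.7}$$

By (6.6), $E\beta_l\ge ck^{-2}$ for $l\in S$. In particular $b^2\ge ck^{-4}\ge k^{-\xi}$ for large $k$. Also $\|\beta\|\le CT^{-1/2}$.

*Step 3: the errors.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^T$. Given $(W,\beta)$, draw $Y$ from the density
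$$\varphi(y)\left[1+y'\mu+\tfrac12\{(y'\mu)^2-\|\mu\|^2\}\right]=\tfrac12\varphi(y)\left[(1+y'\mu)^2+1-\|\mu\|^2\right].$$
This function is nonnegative and integrates to 1. Its mean is $\mu$ and its second moment is $I+\mu\mu'$. Hence $\epsilon=Y-\mu$ satisfies (FE3) with $\sigma^2=1$, and $E\|\epsilon\|^8\le Ck^4$. Draw the irrelevant columns independently of everything else. This defines $P_S$, which satisfies (B1)–(B3).

*Step 4: the likelihood.* By (6.7), the density of $(X,Y)$ relative to the standard Gaussian law is $1+1_{\mathcal G}(h_0+h^S)$, where
$$h_0=\frac{\|y\|^2-T}{2C_0T},\qquad h^S=\frac{c_2\,y'm}{kT}+\frac{y'(A-I)y-\operatorname{tr}(A-I)}{2C_0T}.$$
Let $P_0$ have density $1+h_0$, which is at least $1/2$ and involves only $y$.

Collect the terms of $m$ and $A-I$ by their underlying sets of indices. This gives
$$h^S=\sum_{D\subseteq S,\ d+1\le|D|\le n_0}h_D.$$
The function $h_D$ depends only on $(y,X_D)$ and is the same for all $S\supseteq D$. Its Gaussian $L^2$ norm is at most $k^C$. It integrates to zero over any single column in $D$, because both $x_l$ and $I-x_lx_l'$ have mean zero. In particular, the $h_D$ are mutually orthogonal.

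The densities of $P_S$ and $P_0$ differ by $h^S-1_{\mathcal G^c}(h_0+h^S)$. By the Cauchy–Schwarz inequality, the last term has $L^1$ norm at most $e^{-ck}$, after decreasing $c$. If $|G|\le d$, every $D$ in the sum contains a column outside $G$. So $h^S$ contributes nothing to the marginal law of $(Y,X_G)$. This proves (i).

*Step 5: queries.* Let $|f|\le1$, and write $\langle\cdot,\cdot\rangle$ for the Gaussian inner product. If the means of $f$ under $P_S$ and $P_0$ differ by more than $\tau$, then $|\langle f,h^S\rangle|>\tau/2$. Hence $|\langle f,h_D\rangle|>\tau/(2k^{n_0})$ for some $D\subseteq S$.

By Bessel's inequality, at most $k^C/\tau^2$ subsets $D$ of $\{1,\ldots,p\}$ satisfy this inequality. A uniformly drawn $S$ contains any one of them with probability at most $(k/p)^{d+1}$. The mean of $f$ under $P_0$ is therefore a valid answer for all but a fraction $k^C\tau^{-2}p^{-d-1}$ of the sets $S$.

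Answer each query with its mean under $P_0$ whenever that answer is valid. Fix the internal randomness of the algorithm. When all answers are taken from $P_0$, it produces a fixed list of at most $Q$ queries and a fixed index. That index belongs to a uniform $S$ with probability $k/p$. A union bound over the queries gives the stated bound on average over $S$ and the internal randomness. It therefore holds for some $S$. □

*Proof of Corollary 2.* The upper bounds are given by Theorem 4. The lower bound is Theorem 5(ii) with $d-1$ in place of $d$, since an algorithm that finds $S$ can output one of its elements. □
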